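\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}

\title{A Gauss-Seidel Thresholding Algorithm with the Optimal Noise Amplification Exponent for Sparse Recovery from $k+o(k)$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed $k$-sparse vector in $\R^N$ is determined by $k+1$ generic linear measurements, but recovery becomes unstable as the number $m=k+r$ of measurements approaches $k$. We determine how unstable it must be. Let $C^*$ be the smallest noise amplification factor that can be guaranteed for each $k$-sparse signal with probability $1-1/N$. The optimum is over all random matrices whose columns have mean square norm at most one, and all decoders that are given a bound on the noise. Suppose that $k\le N/2$, that $N/r\to\infty$, that $k/r$ grows faster than every power of $\log(N/r)$, and that $r\ge\log^6(N/r)$. We prove
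\[
\log C^*=\Big(\frac12+o(1)\Big)\Big(\log^2\frac{N}{m-k}-\log^2\frac Nk\Big).
\]
The lower bound does not need the last assumption, so it covers $m=k+1$. The upper bound is attained in polynomial time by Gauss-Seidel hard thresholding with least squares refitting, applied to a Gaussian matrix with randomly rescaled columns. In particular, at linear sparsity, sampling at a rate $\delta$ above the information-theoretic limit costs a factor $\exp((\frac12+o(1))\log^2(1/\delta))$ in stability as $\delta\to0$.
\end{abstract}

\section{Introduction}

We study the recovery of a vector $x\in\R^N$ with at most $k$ nonzero entries from
\begin{equation}\label{model}
y=Ax+e,\qquad A\in\R^{m\times N},\qquad \|e\|\le\sigma .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean or operator norm and logarithms are natural. We write
\begin{equation}\label{params}
r=m-k,\quad a=\log\frac Nr,\quad b=\log\frac kr,\quad
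\Xi=ab-\frac{b^2}2=\frac12\Big(\log^2\frac Nr-\log^2\frac Nk\Big).
\end{equation}
For Gaussian matrices and $k\ll N$, $l_1$ minimization needs about $2k\log(N/k)$ measurements \cite{DT}. A main reason for studying nonconvex penalties is the hope that a simple iteration can work much closer to the limit $m=k$. We find the best stability that any method can have near this limit, and show that a Gauss-Seidel thresholding iteration attains it.

\subsection{Gauss-Seidel iteration with refitting}

Zeng, Peng and Lin \cite{ZPL} analyzed a Gauss-Seidel iterative thresholding algorithm (GAITA) for $l_q$ regularized least squares, $0<q<1$. They removed the column normalization assumed in \cite{MS}. They also showed that updating one coordinate at a time raises the admissible step size from $\|A\|^{-2}$ to $\min_j\|A_j\|^{-2}$. We build on both observations: our columns have very unequal norms, and our step size is larger still.

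Fix $0<\eps<1$. Let $G\in\R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries. Independently, let $\omega_1,\dots,\omega_N$ be independent and uniform on $[r/m,1]$. Set
\begin{equation}\label{design}
L_j=(1+\eps)a+\log\omega_j,\qquad
D_j=\exp\big(\tfrac12L_j^2-\tfrac12(1+\eps)^2a^2\big),\qquad A=GD,
\end{equation}
where $D=\mathrm{diag}(D_j)$. For $m\le N$ we have $\eps a\le L_j\le 2a$ and $D_j\le1$.

For an index set $I$, put $L(I)=\sum_{j\in I}L_j$. Let $P_I^\perp$ be the orthogonal projection onto the complement of the range of $G_I$. Let $v(I)$ be the least squares solution of $Gv=y$ supported on $I$. The objective is the weighted $q=0$ problem
\begin{equation}\label{objective}
F_\lambda(I)=\tfrac12\|P_I^\perp y\|^2+\lambda L(I).
\end{equation}

\begin{center}
Gauss-Seidel Thresholding with Refitting (GSTR)\\[2pt]
\begin{tabular}{l}
\hline
Initialize with $I=\emptyset$ and $\lambda=(\|y\|+2\sigma)^2$.\\
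Step 1. For $j=1,\dots,N$ in turn: if $F_\lambda(I\triangle\{j\})<F_\lambda(I)-\lambda$, set $I:=I\triangle\{j\}$.\\
Step 2. Repeat Step 1 until a whole sweep leaves $I$ unchanged.\\
Step 3. If $\lambda\le 8a^2\sigma^2/r$, output $\hat x=D^{-1}v(I)$;\\
\phantom{Step 3.} otherwise set $\lambda:=(1-1/a)\lambda$ and go to Step 1.\\
\hline
\end{tabular}
\end{center}

We call the work done at one value of $\lambda$ a \emph{stage}. To see Step 1 as thresholding, let
\[
v=v(I),\qquad \mu_j=\|P_{I\setminus\{j\}}^\perp G_j\|^{-2},\qquad z_j=v_j-\mu_jG_j^T(Gv-y).
\]
An inactive coordinate enters if $z_j^2>2\lambda\mu_j(L_j+1)$. An active one leaves if $z_j^2<2\lambda\mu_j(L_j-1)$. This is the hard thresholding form of the GAITA update with step size $\mu_j$, followed by a refit.

\subsection{Why study the limit $m=k$?}

Stable recovery is possible at every sampling rate above the information-theoretic limit when the empirical distribution of the signal is known \cite{WV12,DJM}. The stability constants in these results depend on that distribution, and the need for uniform bounds is stressed in \cite[Section 1.3]{DJM}. Without them, one cannot say how close to $m=k$ it makes sense to work. This leads to two questions.
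\begin{enumerate}
\item[(Q1)] How fast must the noise amplification grow as $m$ approaches $k$, if the matrix and the decoder may be chosen freely?
\item[(Q2)] Can a thresholding iteration that knows nothing about the amplitudes of $x$ attain this rate?
\end{enumerate}

Here is the idea behind the answer. A signal may have $k-d$ huge entries and $d$ moderate ones. Once the huge entries are eliminated, $d+r$ equations remain, and locating each remaining entry takes $\log(N/d)$ nats. One matrix must solve this problem for all $d$ between $r$ and $k$. We show that the costs for different $d$ add up: multiplying $d$ by $t$ multiplies the noise amplification by roughly $(N/d)^{\log t}$. This leads to the exponent $\Xi=\int_r^k\log(N/t)\,\mathrm{d}t/t$.

\subsection{Related Literature}

Wu and Verd\'u \cite{WV10,WV12} identified the optimal sampling rate for random signals with a known distribution, and proved robustness to noise above that rate. Donoho, Javanmard and Montanari \cite{DJM}, following Krzakala et al.\ \cite{KMSSZ}, reached this rate efficiently by spatial coupling and message passing. Their decoder uses the signal distribution.

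Guarantees that hold with high probability for each fixed signal were studied by Cohen, Dahmen and DeVore \cite{CDD}. Price and Woodruff \cite{PW11,PW12} derived lower bounds in this model from the capacity of the Gaussian channel. For an approximation factor $C\ge2$, that method gives $m=\Omega(k\log(N/k)/\log C)$. At $m\sim k$ this says only $\log C=\Omega(\log(N/k))$, which stays bounded at linear sparsity.

Unequal powers are a known aid to successive decoding. They are used in sparse superposition codes \cite{JB}. Fletcher, Rangan and Goyal \cite{FRG} used them to detect a support from $O(k)$ measurements in one sequential pass, for prescribed amplitudes and high signal-to-noise ratio. Xu and Cho \cite{XC} used non-isometric matrices to improve on the $l_1$ threshold. The design \eqref{design} belongs to this line of work.

Single insertions and removals with refitting form the single best replacement algorithm of Soussen et al.\ \cite{SBR}, and continuation was added in \cite{CSBR}. GSTR is a cyclic, weighted variant. The weights satisfy a Kraft inequality, as in model selection \cite{BM}. Zhao, Liu and Zhang \cite{ZLZ} analyzed pathwise coordinate methods under sparse eigenvalue conditions of order a large multiple of $k$, which cannot hold when $m<2k$.

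Our lower bound borrows two general devices. One is the variational (``bits-back'') bound on mutual information \cite{HvC}. The other is the exchangeability argument for leverage scores of \cite{CLMMPS}.

\subsection{Contributions}

All results concern sequences $(N,k,m)$ with
\begin{equation}\label{regime}
r\ge1,\qquad k\le N/2,\qquad a\to\infty,\qquad b/\log a\to\infty .
\end{equation}
These conditions imply $r=o(k)$ and $a=o(\Xi)$.

First, every matrix and decoder, in the sense of Definition \ref{def}, has noise amplification at least $e^{(1-o(1))\Xi}$ (Theorem \ref{lower}). The main step is an inequality comparing the subproblems of one matrix for two values of $d$ (Theorem \ref{increment}).

Second, if also $r\ge a^6$, then GSTR with the matrix \eqref{design} has noise amplification at most $e^{(1+3\eps)\Xi}$ (Theorem \ref{upper}). This holds for approximately sparse signals and for noise that may depend on the matrix. The algorithm is given $k$ and $\sigma$ but no other information about $x$.

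Together these results answer (Q1) and (Q2), including the leading constant in the exponent.

\subsection{Organization}

Section 2 fixes the model and collects tools. Section 3 analyzes GSTR, and Section 4 gives the lower bound. Section 5 concludes. The longer proofs are in the Appendix.

\section{Preliminaries}

\begin{definition}\label{def}
A \emph{scheme} consists of a random matrix $A\in\R^{m\times N}$ with $\E\|A\|_F^2\le N$ and a measurable decoder $\Delta$. It is \emph{$C$-stable} if, for every $k$-sparse $x$, every $\sigma>0$ and every $e$ with $\|e\|\le\sigma$,
\[
\Pp\big(\|\Delta(A,Ax+e,\sigma)-x\|\le C\sigma\big)\ge1-1/N .
\]
Knowledge of $A$ includes all the random variables used by the scheme. We let $C^*(N,k,m)$ be the infimum of $C$ over all $C$-stable schemes.
\end{definition}

Below, $K$ denotes a constant that depends only on $\eps$ and may change from line to line. Statements are made for fixed $\eps$ and all sufficiently late terms of a sequence satisfying \eqref{regime}.

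\begin{lemma}\label{gauss}
Let $M$ be a $p\times t$ matrix with independent $\mathcal N(0,1)$ entries, where $t\le p$.
\begin{enumerate}
\item[(a)] Except with probability $2e^{-h}$, all singular values of $M$ are within $\sqrt t+\sqrt{2h}$ of $\sqrt p$.
\item[(b)] If $2\le t\le p-4$ and $s\ge1$, then
$\Pp\big(\sigma_{\min}(M)\le\frac{p-t+1}{e\,s\sqrt p}\big)\le s^{-(p-t+1)}$.
\item[(c)] Let $X$ be the squared norm of the projection of a fixed unit vector onto the range of $M$. Then $\E e^{\vartheta pX/2}\le(1-\vartheta)^{-t/2}$ for $0<\vartheta<1$.
\end{enumerate}
\end{lemma}

Part (a) is \cite[Theorem II.13]{DS} and part (b) is \cite[Proposition 10.4]{HMT}. For (c), note that $X$ times an independent $\chi^2_p$ variable is $\chi^2_t$, and apply Jensen's inequality.

Next let $v_j$ be vectors in a Euclidean space $\mathcal E$. For an index set $U$, an index $j\in U$ and a set $R$ disjoint from $U$, define
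\begin{gather*}
Q_U=\mathrm{Id}+\sum_{i\in U}v_iv_i^T,\qquad
V_j(U)=1-v_j^TQ_U^{-1}v_j=\frac1{1+v_j^TQ_{U\setminus\{j\}}^{-1}v_j},\\
\rho(R\,|\,U)=\sum_{i\in R}\big(1-V_i(U\cup R)\big)=\dim\mathcal E-\tr\big(Q_UQ_{U\cup R}^{-1}\big).
\end{gather*}
These formulas give the following.

\begin{property}\label{lev}
$V_j(U)$ does not decrease when $U$ is enlarged or another vector is lengthened. The quantity $\rho(R\,|\,U)$ is nondecreasing in $R$. Moreover,
\begin{equation}\label{trace}
\tr Q_U^{-1}=\dim\mathcal E-|U|+\sum_{j\in U}V_j(U).
\end{equation}
\end{property}

\section{Convergence Analysis}

In this section we assume \eqref{regime} and $r\ge a^6$. Fix $x\in\R^N$, let $S$ index $k$ of its largest entries, and put $\sigma_k(x)=\|x_{S^c}\|$. Then
\[
y=Gu+w,\qquad u=Dx_S,\qquad w=Ax_{S^c}+e .
\]

\subsection{The Rescaled Signal}

Define
\[
\gamma_j=\frac{|u_j|}{\sqrt{2L_j}},\qquad n(\theta)=m-\E\,\#\{j:\gamma_j>\theta\}\quad(\theta>0).
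\]
Thus $n(\theta)$ is the expected number of equations left after the entries above level $\theta$ have been fitted. The design \eqref{design} makes the energy of the other entries at most about $\theta^2$ per remaining equation, whatever $x$ is.

\begin{lemma}\label{profile}
The function $n$ is continuous and nondecreasing, takes values in $[r,m]$, and satisfies $n(t\theta)\le t^{2/(\eps a)}n(\theta)$ for $t\ge1$. With probability $1-o(1/N)$, for all $\theta>0$,
\begin{enumerate}
\item[(a)] $\big|m-\#\{j:\gamma_j>\theta\}-n(\theta)\big|\le Kn(\theta)/a^2$;
\item[(b)] $\sum_{\gamma_j\le\theta}u_j^2\le(1+K/a)\,\theta^2n(\theta)$;
\item[(c)] $\sum_{j=1}^N e^{-(1-\eps/4)L_j}\le r/a$.
\end{enumerate}
\end{lemma}

In particular,
\begin{equation}\label{band}
L(\{j:\theta<\gamma_j\le t\theta\})\le Kn(\theta)(\log t+1/a)\qquad(1\le t\le a^2).
\end{equation}
Each $\lambda>0$ determines a unique $\theta$ with $\lambda=\theta^2n(\theta)/m$. For this $\theta$, write $n=n(\theta)$ and
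\[
I_*=\{j:\gamma_j>\theta\},\quad W=\{j:\theta/a<\gamma_j\le a\theta\},\quad Z=\{j:\gamma_j\le\theta/a\},\quad y'=Gu_{Z^c}.
\]
The set $I_*$ is the target of the stage, and mistakes inside the window $W$ are tolerated. By \eqref{band}, $L(W)\le Kn\log a$. For any index set $I$, put
\[
T(I)=(I\triangle I_*)\setminus W,\qquad \ell(I)=L(T(I))/n,\qquad I_0=I\setminus Z .
\]
Finally, let $\kappa=a^{-1/3}$.

\begin{lemma}\label{geometry}
There is $K_0=K_0(\eps)$ such that, with probability $1-o(1/N)$, the following hold for all $\theta$ and all $I$ with $\ell(I)\le1$. Here $\eta(I)=K_0(\sqrt{\ell(I)}+\kappa)$.
\begin{enumerate}
\item[(a)] If $B,V$ are disjoint and both $B\triangle I_*$ and $V$ lie in $W\cup T(I)$, then
$\|\frac mnG_V^TP_B^\perp G_V-\mathrm{Id}\|\le\eta(I)$.
\item[(b)] $\|P_I^\perp Gu_Z\|^2\le K\frac nm\|u_Z\|^2$.
\item[(c)] $\|P_I^\perp y'\|^2\ge\big(1-2(1-\eps/5)\ell(I)-\kappa\big)\|P_{I_0}^\perp y'\|^2$.
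\item[(d)] $\|Gz\|\ge\frac n{Km}\|z\|$ for every $z$ supported on $I\cup Z^c$.
\end{enumerate}
\end{lemma}

We call the matrix \emph{good} if the conclusions of both lemmas hold and
\[
\|G_S\|\le3,\qquad \|Gu\|\ge\|u\|/2,\qquad \|Ax_{S^c}\|\le2\sigma_k(x).
\]
By Lemma \ref{gauss}(a), the matrix is good with probability $1-o(1/N)$, uniformly in $x$.

\subsection{Energy Barrier and Stationary Sets}

In the next two properties, the matrix is good, $\sigma_k(x)+\|e\|\le\sigma$ and $\lambda\ge4a^2\sigma^2/r$. The constant $\delta>0$ is sufficiently small in terms of $\eps$, and $K$ does not depend on it. Write
\[
R(I)=\frac{\|P_I^\perp y\|^2}{2\lambda},\qquad \cF(I)=\frac{F_\lambda(I)}\lambda=R(I)+L(I).
\]
The first property says that mistakes outside the window raise the objective.

\begin{property}\label{barrier}
If $\ell(I)\le\delta$ and $\cF(I)\le\cF(I_*)+\delta n$, then $R(I)\le n$ and
\[
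\cF(I)\ge\cF(I_0)+\frac\eps6\,\ell(I)\,n-K\kappa n,\qquad \cF(I_0)\ge\cF(I_*)-K\kappa n .
\]
\end{property}

The second says that a set at which a sweep stalls is nearly optimal against simultaneous changes.

\begin{property}\label{stationary}
Suppose that $\ell(I)\le\delta$ and $\cF(I\triangle\{j\})\ge\cF(I)-1$ for all $j$. Then every $I'$ with $I\triangle I'\subset W\cup T(I)$ satisfies
\[
\cF(I)\le\cF(I')+K\eta(I)\,L(I\triangle I').
\]
\end{property}

\subsection{Stable Recovery}

These properties keep the iterates close to $I_*$ through all stages, which gives the upper bound.

\begin{theorem}\label{upper}
Fix $0<\eps<1$, assume \eqref{regime} and $r\ge a^6$, and let $A$ be given by \eqref{design}. For each $x\in\R^N$, the following holds with probability at least $1-1/N$. For all $e\in\R^m$ and all $\sigma>0$ with $\sigma_k(x)+\|e\|\le\sigma$, the output of GSTR satisfies
\[
\|\hat x-x\|\le e^{(1+3\eps)\Xi}\,\sigma .
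\]
The algorithm performs $O\big(a\log(r(2+\|y\|/\sigma))\big)$ stages, each with at most $m+1$ sweeps.
\end{theorem}

The number of arithmetic operations is therefore polynomial in $N$ and $\log(2+\|y\|/\sigma)$. For exactly sparse, noiseless data, any $\sigma>0$ may be used.

\section{Optimality}

In this section we assume only \eqref{regime} and fix $0<\eps<1/20$. Consider any $C$-stable scheme. Since $\Xi\le a^2/2$, we may suppose that $1\le C\le e^{a^2}$.

We use the decoder in only one way. Let $x$ be a random $k$-sparse vector and $\zeta\sim\mathcal N(0,\mathrm{Id}_m)$, with $x,\zeta,A$ independent, and let $h>0$. By Markov's inequality, $\|h\zeta\|\le he^a\sqrt r$ except with probability $e^{-a}$. Also $1/N\le e^{-a}$. Hence the decoder, applied to $Ax+h\zeta$ with $\sigma=he^a\sqrt r$, satisfies
\begin{equation}\label{star}
\Pp\big(\|\hat x-x\|\le Che^a\sqrt r\big)\ge1-2e^{-a}.
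\end{equation}

\subsection{The Free Dimension}

For a $k$-set $S$ and amplitudes $\alpha\in(0,\infty)^S$, define the \emph{free dimension}
\[
f(\alpha)=\tr\Big(\mathrm{Id}_m+\sum_{j\in S}\alpha_j^2A_jA_j^T\Big)^{-1}\ge r .
\]
It counts the directions in which a signal with these amplitudes does not rise above unit noise. It is nonincreasing in each $\alpha_j$.

We allow $\alpha_j=\infty$ on a subset $B\subset S$ by taking limits. Let $T=S\setminus B$, and let $P$ project onto $\mathcal E=(\mathrm{range}\,A_B)^\perp$. Then $f(\alpha)=\tr Q_T^{-1}$ for the vectors $v_j=\alpha_jPA_j$ in $\mathcal E$.

Now choose disjoint sets $B,T$ of sizes $k-d$ and $d$ uniformly at random, independently of $A$. Put
\[
f_d(s)=\E f(\alpha),\qquad \alpha=\infty\text{ on }B,\quad \alpha=e^s\text{ on }T .
\]

\begin{lemma}\label{ends}
For $1\le d\le k$ we have $f_d(-1)\ge d/2$, and $f_d(s)\le37r$ whenever $s\ge\log C+a$.
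\end{lemma}

\subsection{Comparison of Two Subproblems}

Let $d,d'$ be integers with $r\le d'\le d/2$ and $d\le\min\{k,Ne^{-\eps a}\}$. Set
\[
\Lambda=\log\frac{N-k}d,\qquad L=(1-8\eps)\Lambda,\qquad \Theta=\frac4\eps L\log a .
\]
Then $\eps a/2\le L\le a$.

\begin{theorem}\label{increment}
For every $s\ge-1$,
\[
f_d\Big(s+L\log\frac d{2d'}-\Theta\Big)\ge\frac14f_{d'}(s).
\]
\end{theorem}

The proof uses a signal with random amplitudes, together with some extra columns that can replace part of its support. They are constructed as follows.

\begin{enumerate}
\item[(a)] Draw $B,T$ of sizes $k-d,d$ as above, and let $s_0=s+L\log(d/(2d'))$. Give every column $j$ two independent labels. The label $\tau_j$ is exponential with mean $L$. The label $\xi_j\in[0,2a/\eps]$ has density proportional to $e^{-|\eps\xi-a|}$. Define
\[
v_j^\circ=e^{s_0-\tau_j}PA_j,\qquad v_j=e^{\xi_j}v_j^\circ .
\]
The symbols $Q,V,\rho$ refer to the $v_j$, and $Q^\circ,V^\circ$ refer to the $v_j^\circ$. Put
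\[
\bar f=\E\tr(Q_T^\circ)^{-1}\ge\E\tr Q_T^{-1}\ge r .
\]
\item[(b)] Let $Y=\sum_{i\in T}g_iv_i+P\zeta$, with independent standard normal $g_i$. Let $\cS$ consist of $A$, $B$ and all labels. Given $\cS$, the set $T$ is a uniform $d$-subset of $B^c$. Given also $T$, we have $Y\sim\mathcal N(0,Q_T)$.
\item[(c)] For $j\notin U$, define
\[
X_U(j)=\max\Big\{\Theta,\ s_0+\tfrac12\log\big((PA_j)^T(Q_U^\circ)^{-1}PA_j\big)\Big\}.
\]
Let $\theta_0=-a-2a/\eps$. For $\theta\in[\theta_0,\Theta]$, let $J_\theta$ contain each index outside $B\cup T$ independently with probability $p_\theta=(8d/N)e^{(\Theta-\theta)/L}$. Here $p_\theta\le a^Ke^{-\Lambda}\le1$. Set
\[
\Pi_\theta=\{j\in J_\theta:\tau_j\ge X_T(j)-\theta\},
\]
\[
\Phi(\theta)=\frac12\,\E\log\frac{\det Q_{T\cup\Pi_\theta}}{\det Q_T},\qquad
\bar\rho(\theta)=\E\rho(\Pi_\theta\,|\,T).
\]
\end{enumerate}

Condition on $A,B,T$ and the labels on $T$. Since $X_T(j)\ge\theta$, an index $j$ belongs to $\Pi_\theta$ with probability $p_\theta e^{(\theta-X_T(j))/L}$, which does not depend on $\theta$. Given this event, $\tau_j-X_T(j)+\theta$ is again exponential with mean $L$. So the law of the family $(e^{-\theta}v_j)_{j\in\Pi_\theta}$ does not depend on $\theta$. Differentiating the determinant gives the first relation in
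\begin{equation}\label{derivative}
\Phi'(\theta)=\bar\rho(\theta),\qquad \Phi(\theta_0)\le r .
\end{equation}
The second holds because $v_j^TQ_T^{-1}v_j\le e^{4a/\eps+2\theta_0}=e^{-2a}$ for every $j\in\Pi_{\theta_0}$.

We need three lemmas. The first says that a stable scheme leaves little uncertainty about the support.

\begin{lemma}\label{entropy}
The conditional entropy of $T$ satisfies $H(T\,|\,Y,\cS)+\log(N+1)\le2a^3\bar f$.
\end{lemma}

Consequently, replacing signal columns by extra columns must cost about $\Lambda$ in log-volume per column.

\begin{lemma}\label{replace}
For all $\theta\in[\theta_0,\Theta]$, we have $(1-7\eps)\Lambda\,\bar\rho(\theta)\le\Phi(\theta)+3a^3\bar f$.
\end{lemma}

On the other hand, if small entries contribute much to the free dimension, then many columns can be replaced.

\begin{lemma}\label{exchange}
$\displaystyle\E\sum_{i\in T:\ \tau_i\ge\Theta}V_i^\circ(T)\le2e^{-\Theta/L}\big(2\bar\rho(\Theta)+3\bar f\big)$.
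\end{lemma}

\begin{proof}[Proof of Theorem \ref{increment}]
Let $\Lambda'=(1-7\eps)\Lambda$. Lemma \ref{replace}, \eqref{derivative} and Gronwall's inequality give
\[
\bar\rho(\Theta)\le\frac{4a^3\bar f}{\Lambda'}\,e^{(\Theta-\theta_0)/\Lambda'}\le a^3\bar f\,e^{\Theta/\Lambda'},
\]
because $|\theta_0|/\Lambda'\le K$. Since $L/\Lambda'\le1-\eps$, we have $e^{\Theta/\Lambda'-\Theta/L}\le a^{-4}$. So the left side of Lemma \ref{exchange} is at most $10\bar f/a\le\bar f/2$.

Raise the amplitudes $e^{s_0-\tau_i}$ with $\tau_i\ge\Theta$ to $e^{s_0-\Theta}$. This does not decrease $V_i^\circ(T)$ for the other indices, and afterwards all amplitudes are at least $e^{s_0-\Theta}$. By \eqref{trace},
\[
\bar f-\E\sum_{i\in T:\ \tau_i\ge\Theta}V_i^\circ(T)\le f_d(s_0-\Theta).
\]
Hence $\bar f\le2f_d(s_0-\Theta)$.

The number of $i\in T$ with $s_0-\tau_i\le s$ is binomial with mean $2d'$, so it is at least $d'$ with probability at least $1/2$. On this event, raise the $d'$ smallest amplitudes to $e^s$ and all others to $\infty$. The resulting pair of sets is uniformly distributed and independent of the event and of $A$. Therefore $\bar f\ge f_{d'}(s)/2$.
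\end{proof}

\subsection{The Optimal Exponent}

\begin{theorem}\label{lower}
Under \eqref{regime}, $\log C^*(N,k,m)\ge(1-o(1))\,\Xi$.
\end{theorem}

\begin{proof}
Let $c=\min\{b,(1-\eps)a\}$, $p=\lceil1/\eps\rceil$ and $d_i=\lfloor re^{ic/p}\rfloor$ for $1\le i\le p$. Start from $f_{d_1}(-1)\ge d_1/2$ and apply Theorem \ref{increment} to $(d',d)=(d_{i-1},d_i)$ for $i=2,\dots,p$. Since $c/\log a\to\infty$, step $i$ increases the argument by
\[
(1-8\eps-o(1))\,\frac cp\Big(a-\frac{ic}p\Big)>0 .
\]
At the final argument $s$ we have $f_{d_p}(s)\ge4^{-p}d_1/2>37r$. So $s<\log C+a$ by Lemma \ref{ends}. Moreover,
\[
\sum_{i=2}^p\frac cp\Big(a-\frac{ic}p\Big)\ge\int_{2c/p}^c(a-t)\,\mathrm dt\ge\Xi-3\eps ab\ge(1-6\eps)\Xi .
\]
As $a=o(\Xi)$ and $\eps$ is arbitrary, the theorem follows.
\end{proof}

Theorems \ref{upper} and \ref{lower} give the main result.

\begin{corollary}\label{main}
\begin{enumerate}
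\item[(a)] Under \eqref{regime} and $r\ge a^6$,
\[
\log C^*(N,k,m)=\Big(\frac12+o(1)\Big)\Big(\log^2\frac N{m-k}-\log^2\frac Nk\Big).
\]
\item[(b)] Fix $0<\beta\le1/2$, and let $k=\lfloor\beta N\rfloor$ and $m=k+\lfloor\delta N\rfloor$. As $\delta\to0$, both the lower and the upper limit of $\log C^*$ as $N\to\infty$ equal $(\frac12+o(1))\log^2(1/\delta)$.
\item[(c)] Fix $0<\beta<1$, and let $k=\lfloor N^\beta\rfloor$. Then $\log C^*(N,k,k+1)\ge(\beta-\beta^2/2-o(1))\log^2N$.
\end{enumerate}
\end{corollary}

Part (b) follows from (a) by a diagonal argument.

The same law holds for $l_2/l_2$ approximation, with no normalization of $A$. In that problem $e=0$, and one asks for $\|\hat x-x\|\le C\sigma$ with probability $1-1/N$ for each $x$ with $\sigma_k(x)\le\sigma$, where $\sigma$ is given. The upper bound is Theorem \ref{upper}. For the lower bound, take $A'$ with $A'A'^T=(N/m)\mathrm{Id}_m$ whose row space contains that of $A$. A perturbation of $x$ with law $\mathcal N(0,h^2(m/N)\mathrm{Id}_N)$ has mean square norm $h^2m$, and $A'$ maps it to $h\zeta$. So \eqref{star} holds for $A'$ with $C+1$ in place of $C$, and $\|A'\|_F^2=N$.

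\section{Conclusion}

For sparse recovery in the regime \eqref{regime}, we have shown the following.
\begin{enumerate}
\item[(i)] Every scheme amplifies noise by at least $e^{(1-o(1))\Xi}$. At linear sparsity, this exceeds every power of the inverse gap to the information-theoretic limit.
\item[(ii)] If $m-k\ge\log^6(N/(m-k))$, Gauss-Seidel thresholding with refitting attains this exponent in polynomial time, without a prior on the signal.
\end{enumerate}
We have not proved a matching upper bound for smaller $m-k$. The algorithm uses $q=0$, refitting and a designed matrix, so we make no claim about GAITA itself with $q>0$. The analysis is asymptotic and does not establish practical performance at moderate sizes.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{profile}}

For $i\in S$ with $x_i\ne0$, regard $L_i,u_i,\gamma_i$ as functions of $\omega=\omega_i$. Then
\begin{equation}\label{slope}
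\frac{\mathrm d\log\gamma_i}{\mathrm d\log\omega}=L_i-\frac1{2L_i}\in[\eps a/2,\,2a],\qquad
\frac{\mathrm d}{\mathrm d\omega}(\omega\gamma_i^2)=\Big(1+2L_i-\frac1{L_i}\Big)\gamma_i^2\ge u_i^2 .
\end{equation}
For $i\in S$, let $\bar\omega_i(\theta)$ be the largest $\omega\in[r/m,1]$ with $\gamma_i\le\theta$, or $r/m$ if there is none. Since $\omega_i$ has density $m/k$,
\[
n(\theta)=r+\sum_{i\in S}\Pp(\gamma_i\le\theta)=\frac mk\sum_{i\in S}\bar\omega_i(\theta).
\]
The first relation in \eqref{slope} gives the stated properties of $n$. The second gives
\[
\E\big[u_i^2\mathbf 1(\gamma_i\le\theta)\big]\le\frac mk\bar\omega_i(\theta)\theta^2,
\qquad\text{so}\qquad \E\sum_{\gamma_i\le\theta}u_i^2\le\theta^2n(\theta).
\]

Fix $\theta$. The count in (a) has variance at most $n(\theta)$. The summands in (b), divided by $\theta^2$, lie in $[0,4a]$. By Bernstein's inequality, (a) and (b) hold at $\theta$ with $K=1$, except with probability $3e^{-r/(3a^4)}$.

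Each nonzero $\gamma_i$ ranges over a deterministic interval whose endpoints have ratio at most $e^{2a^2}$. Place a grid of ratio at most $1+1/a$ on each interval, including its endpoints. This gives $O(ka^3)$ points. Since $r/a^4\ge\max\{a^2,r^{1/3}\}\gg\log N$, the bounds hold at all these points with probability $1-o(1/N)$. Inside the intervals they extend to all $\theta$ by monotonicity and the slow variation of $n$. On gaps between the intervals, the count, the sum and $n$ are constant. Below all intervals both claims are trivial, and above them nothing changes.

For (c), use $(1-\eps/4)L_j\ge L_j-\eps a/2$ and $\E\omega_j^{-1}\le2a$. The sum has mean at most $2ar\,e^{-\eps a/2}$, and its terms are independent and lie in $[0,1]$. By the Chernoff bound, it exceeds $r/a$ with probability at most $e^{-r/(2a)}$. \qed

\subsection{Proof of Lemma \ref{geometry}}

Condition on a $D$ satisfying Lemma \ref{profile}. There are at most $(k+1)^3$ triples $(I_*,W,Z)$. By Lemma \ref{profile}(a), a triple determines $n$ up to a factor $1+O(a^{-2})$, which the error terms absorb. So it suffices to treat one $\theta$ for each triple.

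Fix a triple and a set $T=T(I)$ with $L(T)\le n$. Then $|T|\le Kn/a$ and $|W\cup T|\le Kn\log a/a$. There are at most $3^{|W\cup T|}$ choices of $I$, and at most as many choices of $(B,V)$. Put
\[
h=(1-\eps/4)L(T)+K_1n\log a/a .
\]
By Lemma \ref{profile}(c), $\sum_Te^{-(1-\eps/4)L(T)}\le e^{r/a}$. Suppose that each individual assertion fails with probability at most $2e^{-h}$. Then, for large $K_1=K_1(\eps)$, the total failure probability is at most $(k+1)^3e^{-r/a}=o(1/N)$.

It remains to prove these individual bounds. Every set that differs from $I_*$ only inside $W\cup T$ has $m-(1+O(\log a/a))n$ elements.

(a) Given $G_B$, the matrix $\sqrt m\,P_B^\perp G_V$ is a standard Gaussian matrix of size $(m-|B|)\times|V|$. Apply Lemma \ref{gauss}(a).

(b) We have $\|P_I^\perp Gu_Z\|\le\|P_{I_0}^\perp Gu_Z\|$, and $Gu_Z$ is independent of $G_{I_0}$. Apply Lemma \ref{gauss}(a) with one column.

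(c) Condition on $G_{Z^c}$, which determines $P_{I_0}^\perp y'$. Let $X$ be the fraction of its squared norm that is removed by adding the columns in $I\cap Z\subset T$. By Lemma \ref{gauss}(c) with $\vartheta=1-\eps/20$, except with probability $e^{-h}$,
\[
X\le\frac{2h+|T|\log(20/\eps)}{\vartheta\,(m-|I_0|)}\le2(1-\eps/5)\ell(I)+K\frac{\log a}a .
\]

(d) We have $m-|I\cup Z^c|\ge n/2+2$. Enlarge the set to two columns if necessary, and apply Lemma \ref{gauss}(b) with $s=e^4$. The failure probability is at most $e^{-2n}\le e^{-h}$. \qed

\subsection{Proof of Property \ref{barrier}}

Define
\[
R'(I)=\frac{\|P_I^\perp y'\|^2}{2\lambda},\qquad R_0(I)=\sum_{j\notin I\cup Z}L_j\frac{\gamma_j^2}{\theta^2}.
\]
We have $\|w\|^2\le4\sigma^2\le\lambda n/a^2$, and $\|u_Z\|^2\le2\theta^2n/a^2$ by Lemma \ref{profile}(b). So Lemma \ref{geometry}(b) gives $|\sqrt{R(I)}-\sqrt{R'(I)}|\le K\sqrt n/a$. Next apply Lemma \ref{geometry}(a) with $B=I$ and $V=Z^c\setminus I$. For all $I$ with $\ell(I)\le1$, we obtain
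\begin{equation}\label{approx}
|R'(I)-R_0(I)|\le\eta(I)R_0(I),\qquad |R(I)-R'(I)|\le K\big(R_0(I)+n\big)/a .
\end{equation}

Let $\mathcal D(I)=R_0(I)+L(I)-R_0(I_*)-L(I_*)$. It is a sum of nonnegative terms:
\[
\mathcal D(I)=\sum_{j\in I_0\triangle I_*}L_j\Big|\frac{\gamma_j^2}{\theta^2}-1\Big|+L(I\cap Z).
\]
By Lemma \ref{profile}(b), $R_0(I_*)\le(1+K/a)n/2$. Split $I_*\setminus I$ according to whether $\gamma_j^2\le(1+t)\theta^2$, and use \eqref{band}. This gives
\begin{equation}\label{missing}
R_0(I)\le n/2+Ktn+2\mathcal D(I)/t\qquad(1/a\le t\le1).
\end{equation}

Now let $I$ satisfy the hypotheses. By \eqref{approx} and \eqref{missing} with $t=1$, we have $\mathcal D(I)\le K\sqrt\delta\,(n+\mathcal D(I))$. Hence $\mathcal D(I)\le K\sqrt\delta\,n$. Taking $t=\delta^{1/4}$ yields
\[
R_0(I_0)=R_0(I)\le(1+K\delta^{1/4})\,n/2 .
\]
In particular, $R(I)\le n$.

The set $T(I_0)=T(I)\setminus Z$ consists of the indices outside $I$ with $\gamma_j>a\theta$. So $L(T(I_0))\le\mathcal D(I)/(a^2-1)\le n/a$, and $\eta(I_0)\le K\kappa$. Together with \eqref{approx} and $\mathcal D(I_0)\ge0$, this proves $\cF(I_0)\ge\cF(I_*)-K\kappa n$.

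Finally, $R'(I_0)\le(1+K\delta^{1/4})n/2$. For small $\delta$, Lemma \ref{geometry}(c) and \eqref{approx} therefore give
\[
R(I)\ge R(I_0)-(1-\eps/6)\ell(I)n-K\kappa n .
\]
Adding $L(I)-L(I_0)\ge\ell(I)n-n/a$ completes the proof. \qed

\subsection{Proof of Property \ref{stationary}}

Let $B=I\cap I'$, $V=I\triangle I'$, $\eta=\eta(I)\le1/2$ and $M=\sqrt{m/n}\,P_B^\perp G_V$. By Lemma \ref{geometry}(a), $\|M^TM-\mathrm{Id}\|\le\eta$. Write
\[
P_B^\perp y/\sqrt\lambda=Mz+\varrho,\qquad \varrho=P_I^\perp y/\sqrt\lambda,
\]
with $z$ supported on $I\setminus I'$. The vector $g=M^T\varrho$ is supported on $I'\setminus I$. Minimizing over $z'$ supported on $I'\setminus I$ gives
\[
R(I')=\min_{z'}\tfrac12\|\varrho+M(z-z')\|^2\ge R(I)+\frac{1-\eta}2\|z\|^2-\frac{\|g\|^2}{2(1-\eta)} .
\]
Removing one index $j\in I\setminus I'$ increases $R$ by at most $(1+\eta)z_j^2/2$. Inserting one index $j\in I'\setminus I$ decreases $R$ by at least $g_j^2/(2(1+\eta))$. The hypothesis thus gives, respectively,
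\[
\frac{z_j^2}2\ge\frac{L_j-1}{1+\eta},\qquad \frac{g_j^2}2\le(1+\eta)(L_j+1).
\]
Substituting these bounds and using $1\le K\eta L_j$, we get $\cF(I')\ge\cF(I)-K\eta L(V)$. \qed

\subsection{Proof of Theorem \ref{upper}}

Suppose that the matrix is good. Every stage has $\lambda\ge4a^2\sigma^2/r$. We show by induction that every stage begins with
\begin{equation}\label{invariant}
\ell(I)\le\delta,\qquad \cF(I)\le\cF(I_*)+a^{-1/7}n .
\end{equation}
At the first stage, $\theta^2\ge\lambda\ge\|u\|^2/4\ge\max_j\gamma_j^2$. So $I=I_*=\emptyset$, and \eqref{invariant} holds.

\emph{During a stage.} As long as \eqref{invariant} holds, Property \ref{barrier} gives
\[
\ell(I)\le Ka^{-1/7},\qquad \cF(I)\ge\cF(I_*)-K\kappa n .
\]
An accepted update changes $\ell$ by at most $2a/r=o(1)$ and decreases $\cF$ by more than $1$. Hence \eqref{invariant} persists, and the stage ends after at most $n\le m$ accepted updates.

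\emph{At the end of a stage.} Property \ref{stationary} with $I'=I_0$, combined with Property \ref{barrier}, gives
\[
\frac\eps6\ell(I)-K\kappa\le K\sqrt\delta\,\ell(I).
\]
For small $\delta$ it follows that $\ell(I)\le K\kappa$, and so $\eta(I)\le Ka^{-1/6}$. Property \ref{stationary} with $I'=I_*$ now gives
\[
\cF(I)\le\cF(I_*)+Ka^{-1/6}n\log a .
\]

\emph{Passing to the next stage.} Let $\theta',n',I_*'$ belong to $\lambda'=(1-1/a)\lambda$. Then $(1-1/a)\theta\le\theta'\le\theta$ and $n'=(1-o(1))n$. The set $T(I)$ gains only indices with $a\theta'<\gamma_j\le a\theta$. Their total weight is at most $Kn/a$ by \eqref{band}.

Since $I_*'\setminus I_*\subset W$, the bounds \eqref{approx} and $\mathcal D(I_*')\ge0$ give $\cF(I_*')\ge\cF(I_*)-K\kappa n$ at the old value of $\lambda$. Replacing $\lambda$ by $\lambda'$ does not decrease $\cF(I_*')$, and it increases $\cF(I)$ by at most $2R(I)/a\le2n/a$. This proves \eqref{invariant} for the next stage.

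\emph{The output.} The vector $v(I)-u_{Z^c}$ is supported on $I\cup Z^c$, and
\[
\|G(v(I)-u_{Z^c})\|\le\|P_I^\perp y\|+\|w\|+3\|u_Z\|\le K\theta\sqrt n=K\sqrt{\lambda m}.
\]
By Lemma \ref{geometry}(d), $\|v(I)-u\|\le K(m/r)\sqrt{\lambda m}$. At the last stage this is at most $Ka(m/r)^{3/2}\sigma=e^{O(a)}\sigma$. Also,
\[
\log\|D^{-1}\|\le(1+\eps)a\log\frac mr-\frac12\log^2\frac mr\le(1+2\eps)\Xi+O(a).
\]
Since $\|\hat x-x\|\le\|D^{-1}\|\,\|v(I)-u\|+\sigma_k(x)$ and $a=o(\Xi)$, the error bound follows. The number of stages follows from Step 3. \qed

\subsection{Proof of Lemma \ref{ends}}

At $s=-1$ we have $V_i(T)\ge1-e^{-2}\|A_i\|^2$. Since $\E\|A\|_F^2\le N$, identity \eqref{trace} gives $f_d(-1)\ge d/2$.

As $f_d\le f_k$, it suffices to prove the second claim for $d=k$. Let $x$ have standard normal entries on a uniform $k$-set $S$, and take $h=e^{-s}$. By \eqref{star}, $\|\hat x-x\|^2\le r$ with probability at least $1-2e^{-a}$.

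Given $A$, $S$ and the observation, $x_S$ is Gaussian with covariance
\[
\Sigma=(\mathrm{Id}+e^{2s}A_S^TA_S)^{-1}\preceq\mathrm{Id},
\]
and the free dimension equals $r+\tr\Sigma$. Conditionally, $\|\hat x-x\|^2$ has some mean $\mu\ge\tr\Sigma$ and variance at most $4\mu$. If $\tr\Sigma\ge32r$, Chebyshev's inequality shows that it exceeds $r$ with probability at least $1/2$. Hence $\Pp(\tr\Sigma\ge32r)\le4e^{-a}$, and $\E\tr\Sigma\le32r+4ke^{-a}\le36r$. \qed

\subsection{Proof of Lemma \ref{entropy}}

Let $h=e^{-a^3}$. Let $x$ have entries $x_i=e^{s_0-\tau_i+\xi_i}g_i$ on $T$ and zero elsewhere, and put $Y'=P(Ax+h\zeta')$ with $\zeta'$ standard normal. We may realize $Y$ as $Y'$ plus independent Gaussian noise. Adding independent noise does not decrease differential entropy. So, with $\Sigma=\sum_{i\in T}v_iv_i^T$,
\begin{equation}\label{finer}
H(T\,|\,Y,\cS)-H(T\,|\,Y',\cS)\le\frac12\,\E\log\frac{\det(\mathrm{Id}+\Sigma)}{\det(h^2\mathrm{Id}+\Sigma)}\le a^3\bar f .
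\end{equation}
The last step holds because, for $t\le1$, the derivative of $\frac12\log\det(t^2\mathrm{Id}+\Sigma)$ with respect to $\log t$ is at most $\tr Q_T^{-1}$.

Given $Y'$ and $\cS$, draw a standard normal vector $g_B$ and apply the decoder to $Y'+MA_Bg_B$, where $M$ is a large number. This input differs from $Ax+MA_Bg_B+h\zeta'$ by a vector in the range of $A_B$ that is independent of $g_B$. As $M\to\infty$, the total variation distance between the two inputs, each taken jointly with $(\cS,T,x)$, therefore tends to zero. The second input is a noisy measurement of a $k$-sparse vector. Thus, for large $M$, \eqref{star} gives
\[
\Pp\big(\|\hat x_{B^c}-x\|\le t_0\sqrt r\big)\ge1-3e^{-a},\qquad t_0=Che^a\le e^{a^2+a-a^3}.
\]

Let $\hat T=\{j\notin B:|\hat x_j|>t_0\}$. On the event above,
\[
|\hat T\triangle T|\le r+\#\{i\in T:|x_i|\le2t_0\}.
\]
Since $s_0\ge-1$ and $\Pp(\tau_i>a^2)\le e^{-a}$, we have $\Pp(|x_i|\le2t_0)\le2e^{-a}$. Therefore $\E|\hat T\triangle T|\le r+5Ne^{-a}=6r$. By subadditivity and concavity of entropy,
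\[
H(T\,|\,Y',\cS)\le H(\hat T\triangle T)\le6r\log\frac{eN}{6r}\le6ra .
\]
Combine this with \eqref{finer}, $\log(N+1)\le a+r$ and $\bar f\ge r$. \qed

\subsection{Proof of Lemma \ref{replace}}

Fix $\theta$. Write $\Pi=\Pi_\theta$, $U=T\cup\Pi$, $V_j=V_j(U)$, $\rho=\rho(\Pi\,|\,T)$ and $\bar\rho=\bar\rho(\theta)$. Put
\[
\nu=\sum_{i\in T}V_i,\qquad \Gamma=\sum_{j\in U}V_j(1-V_j).
\]
By \eqref{trace}, $\nu-\rho=\tr Q_U^{-1}-(\dim\mathcal E-d)$. Both terms on the right lie in $[0,\tr Q_T^{-1}]$. Hence
\begin{equation}\label{nu}
|\E\nu-\bar\rho|\le\bar f .
\end{equation}

\emph{Step 1: most $V_j$ are near $0$ or $1$.} The set $U$ does not depend on the labels $\xi$. As a function of $\xi_j$ alone, $V_j=1/(1+ce^{2\xi_j})$ for some $c\ge0$, so its derivative is $-2V_j(1-V_j)$. The density $\varphi$ of $\xi_j$ satisfies $|\varphi'|\le\eps\varphi$ and is at most $e^{-a}$ at both endpoints. Integrating by parts, once with $V_j$ and once with $1-V_j$, gives
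\[
2\,\E_{\xi_j}[V_j(1-V_j)]\le e^{-a}+\eps\min\{\E_{\xi_j}V_j,\ \E_{\xi_j}(1-V_j)\}.
\]
Use the first alternative on $T$ and the second on $\Pi$. With \eqref{nu}, this yields
\begin{equation}\label{Gamma}
\E\Gamma\le\eps\bar\rho+\bar f .
\end{equation}

\emph{Step 2: a replacement support.} Let $U_0=\{j\in U:V_j>1/2\}$ and $U_1=U\setminus U_0$. Choose $R\subset U_0$ to maximize $2^{-|R|}\det Q_{U_1\cup R}$, and put $T'=U_1\cup R$. Comparing $R$ with the sets obtained by one insertion or one removal gives
\begin{equation}\label{maxvol}
v_j^TQ_{T'}^{-1}v_j\le1\quad(j\in U_0\setminus R),\qquad v_j^TQ_{T'}^{-1}v_j\ge\tfrac12\quad(j\in R).
\end{equation}
By Property \ref{lev},
\[
|R|/2\le\rho(R\,|\,U_1)\le\rho(U_0\,|\,U_1)=\sum_{j\in U_0}(1-V_j)\le2\Gamma .
\]
Also $|T\cap U_0|\ge\nu-2\Gamma$ and $|\Pi\cap U_1|\le2\rho$. Let $T^-=T\setminus T'$ and $T^+=T'\setminus T$. Then $|T^-|\ge\nu-6\Gamma$ and $|T^+|\le2\rho+4\Gamma$. By \eqref{nu} and \eqref{Gamma},
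\begin{equation}\label{counts}
\E|T^-|\ge(1-6\eps)\bar\rho-7\bar f,\qquad \E|T^+|\le3\bar\rho+4\bar f .
\end{equation}

Let $\phi_T$ be the density of $\mathcal N(0,Q_T)$. By \eqref{maxvol} and $T'\subset U$,
\begin{equation}\label{KL}
\E\,\mathrm{KL}(\phi_T\|\phi_{T'})
=\frac12\,\E\Big[\tr\big(Q_{T'}^{-1}(Q_T-Q_{T'})\big)+\log\frac{\det Q_{T'}}{\det Q_T}\Big]
\le\frac12\E|T^-|+\Phi(\theta).
\end{equation}

\emph{Step 3: an information bound.} Condition on $\cS$. Let $\pi(\cdot\,|\,T)$ be the law of $T'$ given $T$, the randomness coming from $J_\theta$. Since $T^+\subset J_\theta$,
\[
\pi(T'\,|\,T)\le p_\theta^{|T^+|}.
\]
Let $\pi_0$ be the law of a random subset of $B^c$ that contains each index independently with probability $d/|B^c|$. Its most likely size is $d$. Therefore
\[
\binom{|B^c|}d\pi_0(T)\ge\frac1{N+1},\qquad
\frac{\pi_0(T')}{\pi_0(T)}=e^{\Lambda(|T^-|-|T^+|)} .
\]
The mutual information between $T$ and $Y$ is at most $\E\log(\phi_T(Y)/\bar\phi(Y))$ for every density $\bar\phi$. Take $\bar\phi=\sum_{T'}\pi_0(T')\phi_{T'}$. By Jensen's inequality,
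\[
\log\bar\phi(Y)\ge\sum_{T'}\pi(T'\,|\,T)\log\frac{\pi_0(T')\phi_{T'}(Y)}{\pi(T'\,|\,T)} .
\]
Subtract the resulting bound from the entropy $\log\binom{|B^c|}d$ of $T$, and average over $\cS$. This gives
\[
H(T\,|\,Y,\cS)+\log(N+1)\ge\Lambda\,\E|T^-|-\log(p_\theta e^\Lambda)\,\E|T^+|-\E\,\mathrm{KL}(\phi_T\|\phi_{T'}).
\]
Now use Lemma \ref{entropy}, \eqref{counts}, \eqref{KL} and $p_\theta e^\Lambda\le a^K$:
\[
(\Lambda-\tfrac12)\big((1-6\eps)\bar\rho-7\bar f\big)-K(\bar\rho+\bar f)\log a\le\Phi(\theta)+2a^3\bar f .
\]
Since $\eps a/2\le\Lambda\le a$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{exchange}}

Choose $i$ uniformly from $T$. Put $T_0=T\setminus\{i\}$ and $X=X_{T_0}(i)$. The label $\tau_i$ is independent of $X$. If $\Theta\le\tau_i<X$, then $V_i^\circ(T)\le e^{-2(X-\tau_i)}$. Hence
\begin{equation}\label{deep}
\E\big[V_i^\circ(T)\mathbf 1(\tau_i\ge\Theta)\big]\le\Big(1+\frac1{2L-1}\Big)\E e^{-X/L}
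\le2e^{-\Theta/L}\,\Pp(\tau_i\ge X-\Theta).
\end{equation}

Take $\theta=\Theta$ and use the notation $\Pi,U,\nu,\rho$ of the previous proof. Define
\[
J^*=J_\Theta\cup\{i\},\qquad \Pi^*=\{j\in J^*:\tau_j\ge X_{T_0}(j)-\Theta\},\qquad U^*=T_0\cup\Pi^* .
\]
The probability in \eqref{deep} is $\Pp(i\in\Pi^*)$. Since $X_{T_0}\ge X_T$, we have $\Pi^*\subset\Pi\cup\{i\}$, and so $U^*\subset U$. Property \ref{lev} gives
\[
\mathbf 1(i\in\Pi^*)\le V_i(U)+\mathbf 1(i\in\Pi^*)\big(1-V_i(U^*)\big).
\]
By \eqref{nu}, $d\,\E V_i(U)=\E\nu\le\bar\rho(\Theta)+\bar f$.

Given $\cS$, $T_0$ and $J^*$, the index $i$ is uniform on $J^*$. So the conditional expectation of the second term is
\[
\frac{\rho(\Pi^*\,|\,T_0)}{|J^*|}\le\frac{\rho(\Pi\cup\{i\}\,|\,T_0)}{|J^*|}\le\frac{\rho+1}{|J^*|},
\]
and it is also at most $1$. Since $k\le N/2$, we have $\E|J_\Theta|\ge4d$, and the Chernoff bound gives $\Pp(|J^*|<d)\le e^{-d}$. Altogether,
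\[
d\,\Pp(i\in\Pi^*)\le\bar\rho(\Theta)+\bar f+\bar\rho(\Theta)+1+de^{-d}\le2\bar\rho(\Theta)+3\bar f .
\]
Multiplying \eqref{deep} by $d$ completes the proof. \qed

\end{document}
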